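# Dimension dependence of damped semismooth Newton methods for $\ell_1$ Tikhonov regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hans and Raasch [Inverse Problems 31 (2015) 025005] globalize a semismooth Newton method for $\ell_1$ Tikhonov regularization by requiring descent of the $\ell_p$ norm of the residual, with $p=1$ or $p=2$. We show that for $1\le p<2$ this requirement rules out dimension-independent convergence, whatever stepsizes in $(0,1]$ are used. Let $K$ be the forward matrix and $\gamma$ the shrinkage parameter. For every $\kappa>1$ and all large $n$, we construct a problem with $n$ unknowns and with the spectrum of $\gamma K^*K$ in $[1/\kappa,\kappa]$, and a starting vector, for which halving the residual takes at least $n^{(2/p-1)(1+(\kappa-1)/200)}$ steps. For $p=1$ this exceeds $n$, even if $K$ is almost orthogonal. For $\kappa\le1.002$, an explicit stepsize rule needs at most $4n^{(2/p-1)(1+20(\kappa-1))}$ steps, while a single undamped step halves the Euclidean norm of the residual.

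## 1. Introduction

We study how many Newton steps are needed to solve

$$\min_{u\in\mathbb R^n}\ \frac12\|Ku-f\|_2^2+\sum_{k=1}^n w_k|u_k|,\tag{1}$$

where $K$ is an injective matrix and $w_k>0$. Problems of this form appear when linear inverse problems are regularized by sparsity constraints. For each $\gamma>0$, the minimizer is the only zero of

$$F(u):=u-S_{\gamma w}\big(u+\gamma K^*(f-Ku)\big),\tag{2}$$

where $S_{\gamma w}(v)_k=\operatorname{sgn}(v_k)(|v_k|-\gamma w_k)_+$.

Griesse and Lorenz [4] applied a locally convergent semismooth Newton method to (2). Following Pang [13], Hans and Raasch [6] introduced the damped iteration

$$u^{(j+1)}=u^{(j)}+t_jd^{(j)},\qquad F'(u^{(j)},d^{(j)})=-F(u^{(j)}),\qquad 0<t_j\le1,\tag{3}$$

where $F'$ is the directional derivative. The equation $F'(u,d)=-F(u)$ has exactly one solution $d$ for every $u$ [6, Lemma 3.4, Theorem 3.5]. In [6], the stepsizes come from an Armijo rule for the merit functional $\|F\|_p^p$, $p\in\{1,2\}$. Global convergence is proved there, under a differentiability hypothesis if the stepsizes tend to zero. A modified direction avoids that hypothesis [7]. The experiments in [6] show little difference between the two exponents and a slow growth of the iteration count with $n$. Robustness with respect to the dimension is left as a question.

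We ask what the best possible stepsizes can achieve. A run of (3) is called *$p$-monotone* if $\|F(u^{(j)})\|_p$ is nonincreasing. Its stepsizes may be chosen with full knowledge of the problem. A problem is called *$\kappa$-balanced* if the spectrum of $\gamma K^*K$ lies in $[1/\kappa,\kappa]$. This implies $\operatorname{cond}K\le\kappa$. Conversely, every problem is $(\operatorname{cond}K)$-balanced for a suitable $\gamma$.

Let $N_p(n,\kappa)$ be the least $N\le\infty$ such that, for every $\kappa$-balanced problem in dimension $n$ and every starting vector, some $p$-monotone run halves $\|F\|_p$ within $N$ steps. For $1\le p<2$, Theorems 4.7 and 5.2 give

$$n^{(\frac2p-1)(1+\frac{\kappa-1}{200})}\ \le\ N_p(n,\kappa)\ \le\ 4n^{(\frac2p-1)(1+20(\kappa-1))}.\tag{4}$$

The lower bound holds for all $\kappa>1$ and $n\ge n_0(p,\kappa)$. The upper bound holds for $\kappa\le1.002$ and all $n$. Thus the exponent tends to $2/p-1$ as $\kappa\to1$, with a correction of exact order $\kappa-1$. The loss is caused by monotonicity, since for $\kappa\le3/2$ the undamped method halves $\|F\|_p$ in $O(\log n)$ steps.

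The closest earlier lower bound is due to Dussault, Frappier and Gilbert [3]. They show that a class of damped Newton-min methods may need $n$ steps on Fathi's complementarity problem. Growing iteration counts are also known for undamped active set methods on obstacle problems [14] and for exact homotopy methods [10]. In these examples the condition number grows with $n$. That residual monotonicity can force small steps on ill-conditioned smooth problems is classical [2]. In contrast, (4) is superlinear for $p=1$, applies to all monotone stepsizes, and holds for condition numbers arbitrarily close to 1.

Our proofs borrow several devices. We use the passage to absolute value equations [11], triangular systems in abs-normal form [5], and iterated tent maps as in [16]. The Hilbert matrix plays the role that it has in the proof that the Rademacher–Menshov theorem is sharp [8]. The upper bound adapts the dyadic proof of that theorem for the square variation, cf. [9], and was suggested by the boundedness of $v\mapsto|v|$ in Sobolev spaces of order below $3/2$ [1].

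Section 2 treats the case $p=2$ and a first example for $p=1$. Section 3 reduces the construction of hard problems to triangular systems. The two bounds in (4) are proved in Sections 4 and 5.

## 2. The damped method and its basic properties

Throughout, $1\le p\le2$ and

$$a:=\frac{\kappa-1}{\kappa+1},\qquad D:=n^{1/p-1/2},\qquad \tau_j:=1-\prod_{i<j}(1-t_i).$$

Then $\|\cdot\|_2\le\|\cdot\|_p\le D\|\cdot\|_2$ on $\mathbb R^n$. When a single step is considered, we omit $j$, mark new values by $+$, and denote changes by $\Delta$. In particular, $\Delta\tau=t(1-\tau)$.

### 2.1. The Euclidean merit functional

**Lemma 2.1.** *For a $\kappa$-balanced problem there is an invertible affine substitution $u\mapsto x$ such that*

$$F=x-\varphi(z),\qquad z=Ex+c,\qquad \|E\|_2\le a.\tag{5}$$

*Here $\varphi$ acts componentwise, and each $\varphi_k$ is continuous and piecewise linear, with slopes $\pm1$ and two breakpoints.*

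*Proof.* Put $M=\gamma K^*K$, $y=\gamma K^*(Ku-f)$, $x=(u+y)/2$ and $z=(u-y)/2$. Then (5) holds with $E=(I-M)(I+M)^{-1}$ and $\varphi_k(s)=S_{\gamma w_k}(2s)-s$. $\square$

The next estimates serve for comparison. Part (i) corresponds to the known condition $a<1/3$ for absolute value equations, cf. [15, Proposition 5.1].

**Proposition 2.2.** *Let the problem be $\kappa$-balanced and let $F'(u,d)=-F(u)$.*

*(i) We have $\|F(u+d)\|_2\le(\kappa-1)\|F(u)\|_2$.*

*(ii) If $\kappa<3+2\sqrt2$, then $c_\kappa:=(1-2a^2)/(1+a)^2$ is positive and*

$$\|F(u+td)\|_2^2\le\big(1-t(c_\kappa-t)\big)\|F(u)\|_2^2,\qquad 0<t\le c_\kappa .$$

*Proof.* Let $g$ be the direction $d$ in the variable $x$. By (5), $F(u)=A-g$ and $F(u+td)=F(u)+t(g-B)$, where $\|A\|_2,\|B\|_2\le a\|g\|_2$. Hence $(1-a)\|g\|_2\le\|F(u)\|_2\le(1+a)\|g\|_2$. For $t=1$ the new residual is $A-B$, and $2a/(1-a)=\kappa-1$ gives (i). For (ii), expand the square and use

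$$2\langle g-A,g-B\rangle=\|g-A-B\|_2^2+\|g\|_2^2-\|A\|_2^2-\|B\|_2^2\ge(1-2a^2)\|g\|_2^2.\qquad\square$$

Consider the Armijo rule of [6] for $p=2$, with backtracking factor $\beta$ and decrease parameter $\sigma<c_\kappa/2$. By (ii), it selects $t_j\ge\beta(c_\kappa-2\sigma)$, and so it converges at a linear rate independent of $n$.

### 2.2. Overshooting effect

A step that passes a breakpoint creates a new residual component. Many such components can be small in $\ell_2$ and large in $\ell_1$. The following example gives a weaker bound than (4), but it starts from zero, works for all $\gamma$ at once, and covers nonmonotone line searches.

**Proposition 2.3.** *Let $0<\varepsilon<1$ and $n=\nu+1\ge2$. There is a problem (1) with $\|K^*K-I\|_2=\varepsilon$ and $w_k=1$ such that, for all $\gamma>0$ and $R\ge1$, every run with $u^{(0)}=0$ and $\|F(u^{(j)})\|_1\le R\|F(0)\|_1$ for all $j$ needs at least $\varepsilon\sqrt\nu/(13R)$ steps to halve $\|F\|_1$.*

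*Proof.* Put $\varepsilon'=\varepsilon/\sqrt\nu$ and $\theta_k=k/(2\nu)$. Choose $K$ and $f$ so that $y=K^*(Ku-f)+w$ has the components

$$y_0=u_0-1-\varepsilon'\sum_{k=1}^\nu u_k,\qquad y_k=u_k-\varepsilon'(u_0-\theta_k),\quad 1\le k\le\nu .$$

Near any point with $u\ge0$ and $y<2$ we have $F=\min(u,\gamma y)$. Let $\mathcal A=\{0\}\cup\{k:\theta_k\le u_0\}$. We claim that all iterates satisfy $u\ge0$, $y_0=\tau-1$, $y_{\mathcal A}\le0$, and $u_k=0$ for $k\notin\mathcal A$.

At such a point, $F=\gamma\min(y,0)$. The vector with $d_{\mathcal A}=-(K^*K)_{\mathcal A\mathcal A}^{-1}y_{\mathcal A}$ and $d_k=0$ elsewhere is nonnegative by the Neumann series. It therefore solves the Newton equation, also in the components with $u_k=y_k=0$. A step multiplies $y_{\mathcal A}$ by $1-t$, and the claim follows by induction.

Halving requires $u_0\ge\tau\ge1/2$. Let $J$ be the first index with $u_0^{(J)}\ge1/2$, and let $l_k$ be the value of $u_0-\theta_k$ when $k$ enters $\mathcal A$. If this happens before iterate $J$, then $|y_k^{(J-1)}|\ge\varepsilon'l_k/2$. Otherwise $|y_k^{(J)}|=\varepsilon'l_k$. Hence $\varepsilon'\sum_kl_k\le3R$. If $\nu_j$ indices enter in step $j$, then

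$$\sum_kl_k\ge\sum_{j<J}\frac{\nu_j(\nu_j-1)}{4\nu}\ge\frac{\nu}{4J}-\frac14 .$$

Thus $\nu/J\le13R\sqrt\nu/\varepsilon$. $\square$

## 3. Triangular systems

### 3.1. Realization by Tikhonov functionals

A *network* consists of finitely many ordered *units* $k$, with values $x_k$ and weights $\omega_k>0$. The *arguments* of the units are the components of $\zeta(x)=Wx+c$, where $W$ is strictly lower triangular. The residual of unit $k$ is

$$e_k(x)=\zeta_k(x)-x_k\quad(\text{linear unit})\qquad\text{or}\qquad e_k(x)=|\zeta_k(x)|-x_k\quad(\text{kink unit}).$$

With $\Omega=\operatorname{diag}(\omega_k)$, the *gain* of the network is $\|\Omega W\Omega^{-1}\|_2$.

We apply (3) to $e$ in place of $F$, and call a run $p$-monotone if $\|\Omega e\|_p$ is nonincreasing. The directions are determined by forward substitution. In each step,

$$\Delta x_k=te_k+\Delta\zeta_k\qquad\text{or}\qquad\Delta x_k=te_k+|\cdot|'(\zeta_k,\Delta\zeta_k),\tag{6}$$

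according to the type of the unit. Consequently,

$$e^+=(1-t)e+o,\qquad o_k=\begin{cases}2|\zeta_k^+|,&k\text{ is a kink unit and }\zeta_k\zeta_k^+<0,\\0,&\text{otherwise.}\end{cases}\tag{7}$$

We call $o_k$ the *overshoot*.

**Lemma 3.1.** *Let a network with at most $n/2$ units and gain at most $a$ be given, together with $x^{(0)}$. Then there are a $\kappa$-balanced problem in dimension $n$ with constant $w_k$ and a vector $u^{(0)}$ with the following property. The same stepsize sequences are $p$-monotone for both systems, and along them $\|F(u^{(j)})\|_p=2^{1/p}\|\Omega e(x^{(j)})\|_p$. The values of $\gamma$ and $w_k$ can be prescribed.*

*Proof.* Substituting $\Omega x$ for $x$, we may assume $\Omega=I$. We have $\|e(x)\|_2\ge(1-a)\|x\|_2-\|c\|_2$, and the Newton direction satisfies $\|d\|_2\le\|e(x)\|_2/(1-a)$. So all points $x+td$ with $\|e(x)\|_p\le\|e(x^{(0)})\|_p$ and $0\le t\le1$ lie in a bounded open set $U$. For a linear unit and large $B$, we have $e_k=|\zeta_k+B|-(x_k+B)$ on $U$. After a translation we may therefore assume that all units are kink units.

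The symmetric matrix

$$E=\frac12\begin{pmatrix}W+W^T&W-W^T\\W^T-W&-W-W^T\end{pmatrix}$$

maps $(x,x)$ to $(Wx,-Wx)$ and $(x,-x)$ to $(W^Tx,W^Tx)$. Hence $\|E\|_2\le a$, and $M=(I-E)(I+E)^{-1}$ has its spectrum in $[1/\kappa,\kappa]$. Put

$$u(x)=(I+E)(x,x)+(c,-c)=(x+\zeta,\ x-\zeta),$$
$$y(x)=(I-E)(x,x)-(c,-c)=(x-\zeta,\ x+\zeta).$$

Then $y=Mu+q$ with a constant vector $q$. Choose $\gamma=1$, $K=M^{1/2}$ and $f=K^{-1}(w-q)$, with constant $w_k>\sup_U\|\zeta\|_\infty$. For $x\in U$,

$$F(u(x))=u-S_w(u-y+w)=\min(u,y)=-(e(x),e(x)).$$

Since $u(\cdot)$ is affine, it takes Newton directions of $e$ to solutions of the Newton equation for $F$. These solutions are unique, and the assertion follows by induction on $j$.

To reach dimension $n$, extend $K$ by an identity block, and $f$ and $u^{(0)}$ by zeros. Finally, replacing $(K,f,w,1)$ by $(K/\sqrt\gamma,f/\sqrt\gamma,w/\gamma,\gamma)$ leaves $F$ unchanged, and $F$ is positively homogeneous in $(u,f,w)$. $\square$

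### 3.2. The overshoot of monotone runs

From now on, unit $0$ is a linear unit with argument $1$ and weight $1$, called the *clock*. We also designate a nonempty set $\mathcal D$ of at most $n$ kink units, called *detectors*, whose values enter no argument. By triangularity, there is a unique starting vector with

$$e_0=1,\qquad\omega_ke_k=|\mathcal D|^{-1/p}\ \ (k\in\mathcal D),\qquad e_k=0\ \text{ otherwise}.$$

We always use this vector. Then $x_0^{(j)}=\tau_j$, and $e^{(j)}\ge(1-\tau_j)e^{(0)}\ge0$ by (7). A run is called *admissible* if it is $p$-monotone and $\tau\le1/2$ throughout. In admissible runs, $t\le2\Delta\tau$.

**Lemma 3.2.** *(i) A $p$-monotone run remains $p$-monotone if its last step is shortened.*

*(ii) If a $p$-monotone run halves $\|\Omega e\|_p$ in $J$ steps, then an admissible run reaches $\tau=1/2$ in at most $J$ steps.*

*(iii) Every step of an admissible run satisfies*

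$$\sum_{k\in\mathcal D}\omega_ko_k\le\frac{8\sqrt n}{D}\,\Delta\tau.\tag{8}$$

*Proof.* Each $e_k(x+td)$ is convex and nonnegative for $0\le t\le1$. So $\|\Omega e(x+td)\|_p$ is convex in $t$, which gives (i). Halving requires $\tau\ge1/2$, and (ii) follows from (i).

For (iii), note that $(1-t)\omega_ke_k\ge n^{-1/p}/2$ for $k\in\mathcal D$. The convexity of $s\mapsto s^p$ and (7) give

$$\|\Omega e\|_p^p\ge\|\Omega e^+\|_p^p\ge(1-t)^p\|\Omega e\|_p^p+\frac p2\,n^{1/p-1}\sum_{k\in\mathcal D}\omega_ko_k .$$

Now use $\|\Omega e\|_p^p\le2$ and $1-(1-t)^p\le pt\le2p\Delta\tau$. $\square$

## 4. Lower bounds for monotone damping

In this section $p<2$, so that $D$ is a positive power of $n$. We build networks in which a long step would violate (8).

In the main construction, the clock drives $m$ signals, with $m$ of order $D^2$. Each of them passes through $[0,1]$ during its own time interval. A Hadamard matrix spreads the current signal over all detectors. Two points need care. The weighted speed of the signals must exceed $m^{-1/2}$ by a power of $m$. Moreover, the residuals left by earlier overshoots must not push the detectors away from their breakpoints. We deal with these points in Subsections 4.2 and 4.3.

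### 4.1. Gates

A *signal* is an affine function of $x$. Let $\xi$ be a signal and let $g(s)=\alpha+\alpha_0s+\sum_{i\ge1}\alpha_i|s-\theta_i|$. Append a linear unit $(0)$ with argument $\xi$, and kink units $(i)$ with arguments $\xi-\theta_i$. We call these units a *gate*. Its output is the signal $g[\xi]:=\alpha+\sum_{i\ge0}\alpha_ix_{(i)}$.

**Lemma 4.1.** *With $\varepsilon:=\sum_{i\ge1}\alpha_ie_{(i)}$, every run satisfies*

$$g[\xi]=g(\xi)-\varepsilon,\qquad\Delta g[\xi]=g'(\xi,\Delta\xi)+t\varepsilon .$$

*If $\xi$ is nondecreasing along the run, then $e_{(i)}$ vanishes until a step takes $\xi$ from below $\theta_i$ to above $\theta_i$. Afterwards, $e_{(i)}$ is at most twice the increment of $\xi$ in that step.*

*Proof.* The residuals of a gate vanish initially, and that of its linear unit remains zero. Now apply (6) and (7). $\square$

### 4.2. A tree of signals

Let $\lambda=\lceil \exp(13/a)\rceil$ and $T_i=\sum_{l=i+1}^{2\lambda}(l-\frac12)^{-1}$ for $0\le i<\lambda$. Then $\log\lambda\le T_0\le2(1+\log2\lambda)$ and $T_i\ge1/2$.

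For $1\le k\le\lambda$, let $\psi_k$ be the continuous function with $\psi_k(\frac{k-1}\lambda)=0$ and with slope $\lambda T_{|i-k|}/T_0$ on $(\frac{i-1}\lambda,\frac i\lambda)$, $1\le i\le\lambda$. The first and last pieces are extended to half-lines. The slopes lie in $[2,\lambda]$ and have total variation at most $2\lambda$. Moreover, $\psi_k$ maps $[\frac{k-1}\lambda,\frac k\lambda]$ affinely onto $[0,1]$. Its coefficients for the breakpoints $i/\lambda$ are

$$\alpha_{k0}=\frac{\lambda(T_{k-1}+T_{\lambda-k})}{2T_0},\qquad\alpha_{ki}=\frac{\lambda}{2T_0\,(k-i-\frac12)},\quad1\le i<\lambda .$$

**Lemma 4.2.** *For all real $s_0,\dots,s_{\lambda-1}$,*

$$\sum_{k=1}^\lambda\Big(\sum_{i=0}^{\lambda-1}\alpha_{ki}s_i\Big)^2\le\frac{19\lambda^3}{T_0^2}\Big(s_0^2+\frac1\lambda\sum_{i=1}^{\lambda-1}s_i^2\Big).$$

*Proof.* The numbers $1/(l-\frac12)$, $l\in\mathbb Z$, are the Fourier coefficients of a function of constant modulus $\pi$. Hence the matrix $(\alpha_{ki})_{k,i\ge1}$ has norm at most $\pi\lambda/(2T_0)$. Furthermore,

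$$\sum_iT_i^2\le4\sum_{l,l'\le2\lambda}\frac{\min(l,l')}{ll'}\le16\lambda,$$

so $\|(\alpha_{k0})_k\|_2\le4\lambda^{3/2}/T_0$. The claim follows from the Cauchy–Schwarz inequality and $16+\pi^2/4<19$. $\square$

We form a $\lambda$-ary tree of depth $L\ge1$ with $m=\lambda^L$ leaves. The root carries the signal $\tau+s$, where $s$ is a constant. An inner node with signal $\xi$ receives one gate with the breakpoints $i/\lambda$. Its children carry the signals $\psi_1[\xi],\dots,\psi_\lambda[\xi]$, all formed from these same $\lambda$ units.

The *ideal value* $\xi^*$ of a node is obtained by using $\psi_k(\cdot)$ in place of $\psi_k[\cdot]$ throughout. Order the leaves lexicographically. The ideal value of the $k$th leaf increases with $\tau$, and it equals $m(\tau+s)-(k-1)$ whenever this number lies in $[0,1]$.

**Lemma 4.3.** *Suppose that all steps of an admissible run satisfy $\Delta\tau\le h$, and that $\delta:=2mh\le1/(50L)$. Then each leaf satisfies*

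$$\Delta\tau\le\Delta\xi\le\delta,\qquad|\xi-\xi^*|\le\tfrac1{25}.$$

*If $\xi^*\in[\frac3{16},\frac5{16}]$ at the beginning of a step, then $\Delta\xi\ge m\Delta\tau/2$.*

*Proof.* We show by induction that at depth $\ell$,

$$\Delta\tau\le\Delta\xi\le(2\lambda^\ell-1)\Delta\tau,\qquad|\xi-\xi^*|\le4\ell\lambda^\ell h.\tag{9}$$

This is clear at the root. If it holds at an inner node, then Lemma 4.1 gives $|\varepsilon|\le2\lambda\cdot2\lambda^\ell h\le1/2$ for each child. Hence $t|\varepsilon|\le\Delta\tau$, and the increment of the child lies between $2\Delta\xi-\Delta\tau$ and $\lambda\Delta\xi+\Delta\tau$. The child deviates from its ideal value by at most $\lambda|\xi-\xi^*|+4\lambda^{\ell+1}h$. This proves (9), and with it the first assertion.

Under the additional hypothesis, the ideal value of the ancestor at depth $\ell$ lies in the piece of slope $\lambda$, at distance at least $\frac3{16}\lambda^{\ell-L}$ from its ends. By (9), the actual value differs from it by at most $\frac1{25}\lambda^{\ell-L}$. So along this branch each increment is at least $\lambda$ times the preceding one, minus $\Delta\tau$. At the leaf we get $\Delta\xi\ge(m-\frac{m-1}{\lambda-1})\Delta\tau\ge m\Delta\tau/2$. $\square$

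### 4.3. An accurate switch

Next we turn a leaf signal into a signal that moves from $0$ to almost exactly $1$, whatever overshoots occur. Let $r\ge1$ be an integer and assume $\rho:=16r\delta\le1$. Put

$$\theta_i=\tfrac14+\tfrac i{4r},\qquad Y=\sum_{i=0}^r\rho^i\theta_i,\qquad g_+(s)=(s-\tfrac18)_+,\qquad g_-(s)=\min(s,0).$$

The *switch* of $\xi$ consists of the $2r+4$ units that define

$$v=g_+[\xi],\quad s_0=v-\theta_0,\quad s_i=g_-[s_{i-1}]+\rho^i(v-\theta_i)\ \ (1\le i\le r),\quad y=1+\frac{g_-[s_r]}Y .$$

Each gate $g_-$ cuts off the error of the preceding one and is crossed at a lower speed.

**Lemma 4.4.** *Suppose that $\Delta\tau\le\Delta\xi\le\delta$ in all steps of an admissible run.*

*(i) If $\xi\le1/8$, then $y=0$.*

*(ii) If a step begins and ends with $\xi\in(\frac18,\frac38)$, then $y,y^+\in[0,1]$ and $\Delta y\ge2\Delta\xi$.*

*(iii) If $\xi\ge3/4$, then $|y-1|\le\rho^r$.*

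*Proof.* By Lemma 4.1, we have $v\ge0$, $g_+(\xi)-\delta\le v\le g_+(\xi)$ and $0\le\Delta v\le2\delta$. If $\xi\ge1/8$, then also $\Delta v\ge\Delta\xi\ge t/2$. Write $g_-[s_i]=g_-(s_i)+\varepsilon_i$, where $\varepsilon_i\ge0$ is half the residual of the kink unit. Then

$$\Delta s_i=g_-'(s_{i-1},\Delta s_{i-1})-t\varepsilon_{i-1}+\rho^i\Delta v.\tag{10}$$

As long as $v<1/4$, induction on $i$ shows that $s_i=\sum_{l\le i}\rho^l(v-\theta_l)<0$ and $\varepsilon_i=0$. In this range $y=v\sum_i\rho^i/Y$, and the factor of $v$ lies in $[2,4]$. This proves (i) and (ii).

We now prove three statements by induction on $i$: the signal $s_i$ is nondecreasing, $s_i\ge0$ whenever $v\ge\theta_i$, and $\varepsilon_i\le2\delta\rho^i$. For $i=0$ they follow from the properties of $v$ and Lemma 4.1.

Let $i\ge1$. If $\varepsilon_{i-1}>0$, then $\xi>1/8$, and hence $t\varepsilon_{i-1}\le4\delta\rho^{i-1}\Delta v\le\rho^i\Delta v$. So $\Delta s_i\ge0$ by (10). If $v\ge\theta_i$, then $s_{i-1}\ge0$, and thus $s_i\ge0$.

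Finally, consider a step in which $s_i$ passes from a negative to a positive value. From $0<s_i^+\le2\delta\rho^{i-1}+\rho^i(v^+-\theta_i)$ we obtain

$$v\ge v^+-2\delta>\theta_i-4\delta/\rho=\theta_{i-1}.$$

So $s_{i-1}\ge0$ at the beginning of the step, and (10) gives $\Delta s_i\le2\delta\rho^i$. Lemma 4.1 yields $\varepsilon_i\le2\delta\rho^i$, which completes the induction.

If $\xi\ge3/4$, then $v\ge1/2=\theta_r$, and $0\le y-1=\varepsilon_r/Y\le8\delta\rho^r\le\rho^r$. $\square$

### 4.4. The number of Newton steps

**Proposition 4.5.** *For all large $n$, there is a network with at most $n/2$ units and gain at most $a$ in which every admissible run needs at least $D^{2(1+a/21)}$ steps to reach $\tau=1/2$.*

*Proof. Parameters.* Fix an integer $r$ with $r(2/p-1)\log2>2\log\lambda$. Let $L$ be the largest integer with $m=\lambda^L\le D^2/(128(r+3))$. Let $\nu$ be the power of two in $(n/128,n/64]$, so that $m\le\nu$. Put

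$$h=C_12^{-L}/m,\qquad\delta=2mh,\qquad\rho=16r\delta,$$

where $C_1=C_1(a,r)$ is fixed below. Since $2^L=m^{\log2/\log\lambda}$, for large $n$ we have

$$\delta\le\frac1{50L},\qquad\rho\le1,\qquad m\rho^r\le\frac1\nu,\qquad\nu mh\ge6.\tag{11}$$

*The network.* Take eight trees with the root signals $\tau+q/(8m)$, $q=0,\dots,7$, and attach a switch to each leaf. Let $H$ be a $\nu\times\nu$ Hadamard matrix, that is, $H_{ik}=\pm1$ and $H^TH=\nu I$. For each tree, with switch outputs $y_1,\dots,y_m$, put

$$Z_i=\sum_{k=1}^m(-1)^{k+1}H_{i,\lceil k/2\rceil}\,y_k,\qquad1\le i\le\nu,$$

and add $2\nu$ detectors with the arguments $Z_i\pm i/\nu$. There are at most $1+16(r+3)m+16\nu\le n/2$ units.

*The gain.* Let $\varpi_\ell=\frac a5(2\lambda^{-3/2})^\ell$. At depth $\ell$ of a tree, linear units get the weight $\varpi_\ell$ and kink units the weight $\varpi_\ell/\sqrt\lambda$. The squared weights of one node then sum to at most $2\varpi_\ell^2$.

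The rows of $\Omega W\Omega^{-1}$ that belong to the trees split into blocks with disjoint rows and columns. The block from the clock to the roots has norm at most $4a/5$. By Lemma 4.2, a block from a node to its children has squared norm at most

$$2\cdot4\lambda^{-3}\cdot\frac{19\lambda^3}{T_0^2}\le\frac{152}{169}\,a^2\le(0.95a)^2.$$

For $0<\mu\le1$, give the $i$th unit of each switch the weight $\varpi_L\mu^i$, and each detector the weight $\varpi_L\mu^{2r+5}/\sqrt\nu$. The corresponding rows are controlled by three facts.

- By Lemma 4.2, the linear map from the weighted units at depth $L-1$ to $\varpi_L$ times the leaf signals has norm at most $a$.
- Within a switch, all arguments and the output have linear coefficients of modulus at most $2$.
- The map $y\mapsto Z$ has norm at most $\sqrt{2\nu}$.

Hence these rows form a matrix of norm at most $C(r)\mu$, uniformly in $n$ and $\rho\le1$. Fix $\mu=\mu(a,r)$ with $C(r)\mu\le a/20$. The gain is then at most $a$. We set $c_0=a\mu^{2r+5}/1100$ and $C_1=9/c_0$.

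*The steps.* Suppose that an admissible run contains a step with $\Delta\tau\ge h$. Stop the run at the first such step and shorten that step to $\Delta\tau=h$, using Lemma 3.2(i). Lemmas 4.3 and 4.4 apply to the resulting run.

At the beginning of the last step, one of the eight trees has a leaf $k$ with ideal value in $[\frac3{16},\frac5{16}]$. At both ends of the step, its actual signal lies in $(\frac18,\frac38)$. The earlier leaves of this tree have signals at least $3/4$, and the later ones have signals at most $1/8$. By Lemma 4.4 and (11), we have at both ends

$$|Z_i-H_{i,\lceil k/2\rceil}P|\le1/\nu,$$

where $P=y_k$ for odd $k$ and $P=1-y_k$ for even $k$.

During the step, $P$ traverses a subinterval of $[0,1]$ of length $l\ge mh$. Its middle third contains at least $\nu l/3-1\ge\nu l/6$ of the points $i/\nu$. For each such $i$, the argument $Z_i-H_{i,\lceil k/2\rceil}\,i/\nu$ changes sign and ends with modulus at least $l/3-1/\nu\ge l/6$. Since $\varpi_L=\frac a52^Lm^{-3/2}$ and $m\le D^2$, we obtain

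$$\sum_{\mathcal D}\omega\, o\ \ge\ \frac{\varpi_L\mu^{2r+5}}{\sqrt\nu}\cdot\frac{\nu(mh)^2}{18}\ \ge\ c_02^L\sqrt{nm}\,h^2\ =\ 9\sqrt{\frac nm}\,h\ \ge\ \frac{9\sqrt n}Dh .$$

This contradicts (8).

So all steps satisfy $\Delta\tau<h$, and more than $1/(2h)=m^{1+\log2/\log\lambda}/(2C_1)$ steps are needed. Here $m/D^2$ is bounded below by a positive constant, and $\log2/\log\lambda\ge(a\log2)/14>a/21$. $\square$

For large $\kappa$, repeated folding gives a better exponent.

**Proposition 4.6.** *Proposition 4.5 also holds with the bound $D^{(\kappa-1)/3}$.*

*Proof.* Since $\log(1/a)\le2/(\kappa-1)$ and $\log2>2/3$, we can fix $b\in(0,a)$ with $\log2/\log(1/b)>(\kappa-1)/3$. Fix also $\mu>0$ with $b^2(1+\mu^2)\le a^2$. Let $L$ be the least integer with $2^L\ge8D^{(\kappa-1)/3}$. Then $L=O(\log n)$, and $b^LD$ grows at least like a positive power of $n$.

Put $\xi_0=2\tau$. For $1\le\ell\le L$, let $\xi_\ell$ be the value of a kink unit with argument $\zeta_\ell=2\xi_{\ell-1}-1$ and weight $\omega_\ell=\frac12(b/2)^\ell$. Put $Q=6L+3$ and $R=\lfloor n/(4LQ)\rfloor$. For each $\ell$ and each of the $Q$ thresholds $\theta\in\{0\}\cup\{\pm2^{-i}:0\le i\le3L\}$, add $R$ detectors with argument $\zeta_\ell-\theta$ and weight $\mu\omega_\ell/\sqrt{QR}$. For large $n$ there are at most $n/2$ units. The columns of $\Omega W\Omega^{-1}$ have disjoint supports, so the gain is $b\sqrt{1+\mu^2}\le a$.

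Consider an admissible run with at most $2^L$ steps. We claim that all overshoots of the units $\xi_\ell$ are at most $2^{1-3L}$. Suppose that this holds before the current step. Then their residuals are at most $\eta=2^{1-2L}$. Induction on $\ell$ gives

$$-\eta\le\xi_\ell\le|\zeta_\ell|\le1+2^\ell\eta\le2.\tag{12}$$

By (6), $|\Delta\xi_\ell|\ge2|\Delta\xi_{\ell-1}|-\Delta\tau$. Therefore

$$|\Delta\xi_\ell|\ge(2^\ell+1)\Delta\tau,\qquad|\Delta\zeta_\ell|\ge2^\ell\Delta\tau.\tag{13}$$

Assume that the claim fails for $\xi_\ell$ in the current step. As the thresholds are symmetric, we may assume that $\zeta_\ell$ moves from $-A$ to $B$, with $0<A\le2$ and $B>2^{-3L}$. If $B\ge A$, take $\theta=0$. Otherwise take the threshold $\theta=-2^{-i}$ with $A/2\le2^{-i}<A$. In both cases, the $R$ detectors for $\theta$ have overshoot at least $A+B=|\Delta\zeta_\ell|$. By (13), their weighted overshoots sum to at least $\frac\mu2b^L\sqrt{R/Q}\,\Delta\tau$. For large $n$ this contradicts (8), which proves the claim.

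Now (12) holds at all iterates, and (13) for $\ell=L$ gives $\Delta\tau\le4\cdot2^{-L}$. Hence at least $2^L/8$ steps are needed. $\square$

We can now state the main result. Put

$$\alpha(\kappa):=\max\Big\{1+\frac{\kappa-1}{21(\kappa+1)},\ \frac{\kappa-1}6\Big\}.$$

The first term for $\kappa\le8$ and the second for $\kappa\ge8$ show that $\alpha(\kappa)\ge1+(\kappa-1)/200$.

**Theorem 4.7.** *Let $1\le p<2$, $\kappa>1$ and $\gamma>0$. For every $n\ge n_0(p,\kappa)$, there are a $\kappa$-balanced problem (1) with $w_k=1$ and a starting vector such that every $p$-monotone run of (3) needs at least*

$$n^{(2/p-1)\,\alpha(\kappa)}$$

*steps to halve $\|F\|_p$.*

*Proof.* Combine Propositions 4.5 and 4.6 with Lemmas 3.2(ii) and 3.1. $\square$

The Euclidean merit functional suffers the same loss if just two columns of $K$ are badly scaled.

**Corollary 4.8.** *Let $\kappa>1$ and let $n$ be large. There is a problem whose matrix arises from a $\kappa$-balanced one by multiplying two columns by $n^{-1/2}$, and a starting vector, such that every $2$-monotone run needs at least $n^{\alpha(\kappa)}$ steps to halve $\|F\|_2$.*

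*Proof.* Take the networks constructed for $p=1$. The clock row of $W$ vanishes. In the proof of Lemma 3.1 we may therefore reverse the sign of the clock entry in the second half of $(c,-c)$. Both clock coordinates then have $u_k=\tau+1+2B$ and $y_k=\tau-1$.

Let $\Lambda$ be diagonal, with the entry $\varrho=n^{-1/2}$ at these two coordinates and $1$ elsewhere. Replace $K,q,u,y$ by $K\Lambda,\Lambda q,\Lambda^{-1}u,\Lambda y$, and determine $f$ from $K^*f=w-q$. For large $B$ and $w$, this multiplies the two clock components of $F$ by $\varrho$ and leaves the others unchanged on $U$.

Start the detectors with $\omega_ke_k=\varrho|\mathcal D|^{-1/2}$. The proof of Lemma 3.2 applies to the resulting Euclidean norm, whose square is initially $2\varrho^2$. It gives $\sum_{k\in\mathcal D}\omega_ko_k\le8\varrho\sqrt n\,\Delta\tau=8\Delta\tau$, which is (8) for $D=\sqrt n$. Propositions 4.5 and 4.6 use monotonicity and the initial detector residuals only through Lemma 3.2. $\square$

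## 5. An upper bound for almost orthogonal matrices

We first bound the slopes with which a sequence can cross a given level. Let $N=2^L$ and $\tau_0<\dots<\tau_N$, and let $z^{(0)},\dots,z^{(N)}$ be numbers or vectors. The *blocks of level $\ell$* are the $2^\ell$ index intervals $[iN/2^\ell,(i+1)N/2^\ell]$. The slope of a block $I=[i,j]$ is

$$\sigma_I=\frac{z^{(j)}-z^{(i)}}{\tau_j-\tau_i}.$$

Put $V_0(z)=\|\sigma_{[0,N]}\|_2$. For $\ell\ge1$, let $V_\ell(z)^2$ be the sum of $\|\sigma_{I'}-\sigma_I\|_2^2$ over all pairs of adjacent blocks of level $\ell$. For a scalar sequence, $[i,j]$ *crosses* $\theta$ if exactly one of $z^{(i)}$ and $z^{(j)}$ exceeds $\theta$.

**Lemma 5.1.** *Let $z$ be scalar, and let $I_1,\dots,I_R$ be the blocks of level $\ell$ that cross $\theta$, in their natural order. Then*

$$\Big(\sum_{i=1}^R\sigma_{I_i}^2\Big)^{1/2}\le2\sum_{q=0}^\ell V_q(z).$$

*Proof.* For $s\in\mathbb R^R$, put $|s|_*^2=s_1^2+\sum_{i<R}(s_{i+1}-s_i)^2$. Let $s^q_i$ be the slope of the block of level $q$ that contains $I_i$. The signs of the $s_i^\ell$ alternate, so the left-hand side is at most $|s^\ell|_*$. Also $|s^0|_*\le V_0(z)$.

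If $I_i$ lies in the block $J$ of level $q\ge1$ with parent $\hat J$, then $s_i^q-s_i^{q-1}=\sigma_J-\sigma_{\hat J}$. The indices that belong to one $J$ are consecutive, and $\sigma_{\hat J}$ is a convex combination of the slopes of the two children of $\hat J$. Therefore

$$|s^q-s^{q-1}|_*^2\le4\sum_J(\sigma_J-\sigma_{\hat J})^2\le4V_q(z)^2.$$

The triangle inequality finishes the proof. $\square$

Now put $\eta=1/(4D)$. In each step of (3), choose the largest $t\in(0,1]$ with

$$\|F(u+td)-(1-t)F(u)\|_2\le\eta t\|F(u)\|_2.\tag{14}$$

The left-hand side is continuous in $t$ and vanishes for small $t$. So this stepsize exists, and equality holds if it is less than $1$.

**Theorem 5.2.** *Let $1\le p\le2$ and $1<\kappa\le1.002$. For every $\kappa$-balanced problem and every starting vector, the rule (14) is $p$-monotone and halves $\|F\|_p$ within $4n^{(2/p-1)(1+20(\kappa-1))}$ steps.*

*Proof.* Write $F_j=F(u^{(j)})$. By (14),

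$$\|F_{j+1}\|_p\le(1-\tfrac34t_j)\|F_j\|_p,\tag{15}$$

and the same holds for the Euclidean norm. By homogeneity we may assume $\|F_0\|_2=1$. Suppose that $\tau_N\le1/2$ for some $N=2^L$. We shall bound $N$.

Put $r_j=F_{j+1}-(1-t_j)F_j$ and $v_j=F_j/(1-\tau_j)$. For $j<N$ we have $t_j<1$, and thus $\|r_j\|_2=\eta\Delta\tau_j\|v_j\|_2\le2\eta\Delta\tau_j$. From $v_{j+1}-v_j=r_j/(1-\tau_{j+1})$ we get $\|v_j-v_0\|_2\le2\eta\le1/2$. In particular, $\|r_j\|_2\ge\eta\Delta\tau_j/2$. Since $F_{j+1}-F_j=-\Delta\tau_jv_j+r_j$, every slope of the sequence $(F_j)$ is within $4\eta$ of $-v_0$. Hence

$$V_0(F)\le2,\qquad V_\ell(F)\le8\eta2^{\ell/2}\quad(\ell\ge1).$$

Let $z^{(j)}$ be as in (5). Let $X_\ell^2$ be the sum of $\sigma_{I,k}^2$ over all components $k$ and all blocks $I$ of level $\ell$ on which $z_k$ crosses a breakpoint of $\varphi_k$. Put $\Sigma_\ell=\sum_{q\le\ell}V_q(z)$. Lemma 5.1 and Minkowski's inequality give $X_\ell\le2\sqrt2\,\Sigma_\ell\le3\Sigma_\ell$.

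By (5), the $k$th component of $r_j$ vanishes unless $z_k$ crosses a breakpoint in step $j$, and its modulus is at most $2|\Delta z_k|$. Therefore

$$\eta\sqrt N/4\le X_L\le3\Sigma_L.\tag{16}$$

Consider two adjacent blocks $I,I'$. If $z_k$ crosses no breakpoint on either of them, then the slopes of $\varphi_k(z_k)$ differ by $|\sigma_{I',k}-\sigma_{I,k}|$. If it crosses one on $I$, say, then they differ by at most

$$|\sigma_{I,k}|+|\sigma_{I',k}|\le|\sigma_{I',k}-\sigma_{I,k}|+2|\sigma_{I,k}|.$$

Thus $V_\ell(\varphi(z))\le V_\ell(z)+4X_\ell\le13\Sigma_\ell$ for $\ell\ge1$. Also $V_0(\varphi(z))\le V_0(z)$. The identity $z=E(F+\varphi(z))+c$ now yields

$$\Sigma_0\le\frac{2a}{1-a},\qquad\Sigma_\ell-\Sigma_{\ell-1}\le a\big(8\eta2^{\ell/2}+13\Sigma_\ell\big).$$

We have $a\le10^{-3}$. With $G=1/(1-13a)$, summation of a geometric series gives

$$\Sigma_L\le2.01\,aG^L+29a\eta\sqrt N .$$

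Inserting this into (16) and absorbing the last term, we find $\sqrt N\le193\,aDG^L\le DG^L$. Since $\log_2G\le19.1a$, it follows that $N^{1-38.2a}\le D^2$, and so $N\le D^{2(1+40a)}$.

Consequently $\tau_J>1/2$ for some $J\le2D^{2(1+40a)}$. Then $\sum_{j<J}t_j>1/2$, and (15) gives $\|F_J\|_p\le\exp(-3/8)\|F_0\|_p$. Repeat the argument once, starting from $u^{(J)}$. The claim follows from $\exp(-3/4)<1/2$ and $40a\le20(\kappa-1)$. $\square$

## 6. Discussion

The two merit functionals of [6] differ sharply in the worst case. On balanced problems with $\kappa<3+2\sqrt2$, the Euclidean one gives a rate independent of the dimension. With the $\ell_1$ functional, no monotone line search can guarantee even $O(n)$ steps, for any $\kappa>1$. For almost orthogonal matrices, the best possible count is $n^{1+\Theta(\kappa-1)}$. To improve on it, one has to change the merit functional, give up monotonicity, or change the direction.

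These statements do not contradict the experiments in [6]. The problems in Theorem 4.7 are scaled to the given $\gamma$, their starting vectors are nonzero, and our $n_0$ is very large when $\kappa$ is close to $1$. Proposition 2.3 is free of these restrictions, but gives only the order $\sqrt n$.

We have not proved an upper bound for large $\kappa$. It remains open whether $N_p(n,\kappa)$ is at most $C(\kappa)\,n^{C\kappa(2/p-1)}$ for all $\kappa$, with an absolute constant $C$ in the exponent. This would match Theorem 4.7 up to that constant, and it would make the best Euclidean damping independent of the dimension for every condition number.
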